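# A SHORT PROOF OF GLOBAL CONVERGENCE OF THE SAFEGUARDED LINESEARCH NEWTON METHOD FOR NONLINEAR EQUATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fischer, Izmailov, and Solodov studied a linesearch Newton method that takes a gradient step whenever the Newton direction is unavailable or too long. For continuously differentiable equations, they proved that all accumulation points are stationary for the squared residual, and that the residual tends to zero if Newton steps are taken along a convergent subsequence. We give a short self-contained proof of this theorem. One argument treats both kinds of steps: the inequality that makes the linesearch finite is applied once more, at the limit. Neither the mean-value theorem nor a case analysis of the stepsizes is needed.

**Key words:** Nonlinear equation; Newton method; singular Jacobian; linesearch; Armijo rule; global convergence.

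**AMS subject classifications:** 65H10, 65H20.

## 1 Introduction

This note concerns global convergence of Newton's method for the equation

$$\Phi(u)=0, \tag{1.1}$$

where $\Phi:\mathbb R^n\to\mathbb R^n$ is continuously differentiable, and the Jacobian $\Phi'$ is allowed to be singular anywhere. A Newton direction at an iterate $u^k$ is any solution $v$ of

$$\Phi(u^k)+\Phi'(u^k)v=0. \tag{1.2}$$

Such a direction need not exist, and when it exists, it can be very long. Algorithm 3.1 of Fischer, Izmailov, and Solodov [5] therefore combines an Armijo linesearch [1] for the residual $\|\Phi(\cdot)\|$ with safeguarding gradient steps for the squared residual. Their convergence result [5, Theorem 3.1] states that all accumulation points are stationary for the squared residual. It also states that they all solve (1.1) if Newton steps are taken along some convergent subsequence. The local theorems that [5] quotes from earlier work are not considered here.

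The proof in [5] handles the two kinds of steps separately. For Newton steps, it distinguishes whether the stepsizes tend to zero, whether $\Phi$ vanishes on the segment leading to the last rejected trial point, and whether the directions are bounded. In the remaining case, it applies the mean-value theorem to $\|\Phi(\cdot)\|$ on that segment. For gradient steps, it refers to [2]. The textbook analysis of gradient-related directions [2, Proposition 1.2.1] likewise applies the mean-value theorem to the last rejected stepsize. Related hybrid methods are studied in [3], on Riemannian manifolds and with an angle test, and in [4], for piecewise smooth equations.

The proof below never examines a rejected stepsize. Away from solutions, a limit of accepted Newton directions is again a Newton direction, and the same holds for gradient directions. Unless the limit point has the asserted property, some trial stepsize passes the linesearch test strictly at the limit. That stepsize then passes the test at all late iterates of the subsequence, which forces too much descent. Thus the calculation showing that the linesearch is finite also proves convergence. The norm is never differentiated, and no convergence theorem is invoked.

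The devices involved are classical. Passing to the limit in the relation that defines the directions goes back to Zangwill's closed algorithmic maps [8]. Obtaining a contradiction from locally uniform descent is the principle of Polak's algorithm models [7]. Holding a trial stepsize fixed while passing to the limit appears, for example, in the treatment of vanishing stepsizes by Fliege and Svaiter [6]. The contribution of this note is to arrange these devices into a single argument that gives the whole theorem of [5].

Section 2 fixes the notation and states the algorithm. Section 3 contains the theorem, its proof, and two remarks on variants of the algorithm.

## 2 Preliminaries

We write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product and $\|\cdot\|$ for the associated norm. The squared residual and its gradient are

$$\varphi(u)=\tfrac12\|\Phi(u)\|^2,\qquad \varphi'(u)=(\Phi'(u))^{\rm T}\Phi(u).$$

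The following is [5, Algorithm 3.1], with each backtracking loop described by the stepsize it returns.

**Algorithm 2.1** Fix $C>0$, $\tau>0$, and $\sigma,\theta\in(0,1)$, and let $A=\{1,\theta,\theta^2,\dots\}$. Take $u^0\in\mathbb R^n$ and $k=0$.

1. Stop if $\Phi(u^k)=0$.

2. Look for a solution $v^k$ of (1.2). Go to Step 3 if one is found and it satisfies
$$\|v^k\|\le\max\{C,\ \|\Phi(u^k)\|^{-\tau}\}. \tag{2.1}$$
Otherwise, go to Step 4.

3. (Newton iteration.) Let $\alpha_k$ be the largest $\alpha\in A$ with
$$\|\Phi(u^k+\alpha v^k)\|\le(1-\sigma\alpha)\|\Phi(u^k)\|, \tag{2.2}$$
and go to Step 5.

4. (Gradient iteration.) Put $v^k=-\varphi'(u^k)$, and stop if $v^k=0$. Otherwise, let $\alpha_k$ be the largest $\alpha\in A$ with
$$\varphi(u^k+\alpha v^k)\le\varphi(u^k)-\sigma\alpha\|v^k\|^2. \tag{2.3}$$

5. Put $u^{k+1}=u^k+\alpha_kv^k$, replace $k$ by $k+1$, and return to Step 1.

When (1.2) has several solutions, any of them may be selected at Step 2.

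## 3 Global convergence

We now state and prove [5, Theorem 3.1].

**Theorem 3.1** *Suppose that $\Phi:\mathbb R^n\to\mathbb R^n$ is continuously differentiable, and let $u^0\in\mathbb R^n$ be arbitrary.*

*Then Algorithm 2.1 is well defined. Either it stops at an iterate with $(\Phi'(u^k))^{\rm T}\Phi(u^k)=0$, or it produces an infinite sequence $\{u^k\}$, each accumulation point $\bar u$ of which satisfies*

$$(\Phi'(\bar u))^{\rm T}\Phi(\bar u)=0. \tag{3.1}$$

*If, in addition, Newton iterations are performed at all points of some convergent infinite subsequence of $\{u^k\}$, then*

$$\Phi(u^k)\to0\quad\text{as } k\to\infty, \tag{3.2}$$

*and so every accumulation point of $\{u^k\}$ solves (1.1).*

**Proof.** Each kind of iteration has an equation for its direction and two continuous nonnegative functions $f$ and $\delta$:

| Iteration | Direction equation | $f(u)$ | $\delta(u)$ |
|---|---|---|---|
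| Newton | $\Phi(u)+\Phi'(u)v=0$ | $\Vert\Phi(u)\Vert$ | $\Vert\Phi(u)\Vert$ |
| gradient | $\varphi'(u)+v=0$ | $\varphi(u)$ | $\Vert\varphi'(u)\Vert^2$ |

Both (2.2) and (2.3) then read $f(u^k+\alpha v^k)\le f(u^k)-\sigma\alpha\delta(u^k)$.

If $(u,v)$ solves the direction equation, the definition of the derivative gives $f(u+\alpha v)=f(u)-\alpha\delta(u)+o(\alpha)$ as $\alpha\downarrow0$. In the Newton case, this follows by taking norms in $\Phi(u+\alpha v)=(1-\alpha)\Phi(u)+o(\alpha)$. Since $\sigma<1$, whenever also $\delta(u)>0$ we have

$$f(u+\alpha v)<f(u)-\sigma\alpha\delta(u)\quad\text{for some }\alpha\in A. \tag{3.3}$$

The stopping tests ensure that $\delta(u^k)>0$ when a linesearch begins, so every linesearch is finite by (3.3). The algorithm stops only where $\varphi'(u^k)=0$. Assume that it does not stop. Every iteration decreases $\|\Phi(u^k)\|$, and hence $\{f(u^k)\}$ converges for either choice of $f$.

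Let $u^k\to\bar u$ along an infinite set $K$ of iterations of the same kind. *We claim that $\delta(\bar u)=0$.* Suppose that $\delta(\bar u)>0$. Then $\{v^k\}_{k\in K}$ is bounded, by (2.1) and $\Phi(\bar u)\ne0$ in the Newton case, and by continuity of $\varphi'$ in the gradient case. Shrinking $K$, we may assume that $v^k\to\bar v$ along $K$. The pair $(\bar u,\bar v)$ solves the direction equation by continuity, so it satisfies (3.3) with some $\alpha\in A$. As this inequality is strict, it holds at $(u^k,v^k)$, with the same $\alpha$, for all large $k\in K$. For these $k$ we thus have $\alpha_k\ge\alpha$, and

$$f(u^k)-f(u^{k+1})\ \ge\ \sigma\alpha\,\delta(u^k).$$

Along $K$, the left-hand side tends to zero, while the right-hand side tends to $\sigma\alpha\delta(\bar u)>0$. This contradiction proves the claim.

There are only two kinds of iterations, so every accumulation point $\bar u$ is the limit along such a set $K$. For either kind, $\delta(\bar u)=0$ implies (3.1). If $K$ consists of Newton iterations, the claim says that $\Phi(\bar u)=0$, and (3.2) follows because $\{\|\Phi(u^k)\|\}$ is decreasing. $\blacksquare$

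The same proof covers two variants of the algorithm considered in [5].

**Remark 3.1** Let $\rho:\mathbb R^n\to\mathbb R$ be continuous, and positive wherever $\Phi\neq0$. An example is the choice $\rho=\|\Phi\|^2/(1+\|\Phi\|^2)$ of [5, Section 4]. For $\Phi(u)\ne0$, define the Levenberg–Marquardt direction and its rate of descent by

$$v(u)=-\big((\Phi'(u))^{\rm T}\Phi'(u)+\rho(u)I\big)^{-1}\varphi'(u),\qquad \delta(u)=-\langle\varphi'(u),v(u)\rangle.$$

Theorem 3.1 remains true if Step 4 uses $v^k=v(u^k)$, with $\delta(u^k)$ in place of $\|v^k\|^2$ in (2.3). Indeed, at an accumulation point with $\Phi(\bar u)=0$ there is nothing to prove. On the open set where $\Phi\ne0$, the functions $v(\cdot)$ and $\delta(\cdot)$ are continuous, $\delta\ge0$, and both vanish exactly where $\varphi'$ does. The proof therefore applies with $f=\varphi$ and the direction equation $v=v(u)$.

**Remark 3.2** Theorem 3.1 also remains true if each accepted Newton direction is multiplied by an arbitrary factor $\gamma_k\in[1,2]$ before the linesearch (2.2). The direction equation becomes the condition that $\gamma\Phi(u)+\Phi'(u)v=0$ for some $\gamma\in[1,2]$. This condition is preserved in the limit, since $[1,2]$ is compact. It gives $f(u+\alpha v)=f(u)-\gamma\alpha\delta(u)+o(\alpha)$, and hence (3.3). The bound in (2.1) is at most doubled, and the rest of the proof is unchanged.

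This covers the 3-step overrelaxation of [5, Section 4], where $\gamma_k\in\{1,2\}$. It covers the 2-step overrelaxation provided its factor $2-\|v^k\|^{1/2}$ is replaced by $\max\{1,\,2-\|v^k\|^{1/2}\}$. No claim is made about rates of convergence.
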